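\documentclass[11pt]{article}

\usepackage{times,amsmath,amssymb}
\usepackage[a4paper]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newenvironment{proof}{\noindent {\bf Proof}.}{\hfill$\Box$\medskip}

\newcommand{\NN}{\mathbb{N}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\EE}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\One}{\mathbf{1}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\ut}{{\tilde u}}
\newcommand{\pit}{{\tilde \pi}}
\newcommand{\Gb}{\bar G}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\lin}{\mathbf{K}}

\begin{document}

\title{Equilibrium central limit theorems for shortest-of-$L$ routing
with service times of decreasing hazard rate and finite variance}
\author{Claude}
\date{Autonomous unpublished manuscript}
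\maketitle

\begin{quote}\small
{\em Abstract\/}. Each customer of a Poisson stream of rate $N\alpha$ joins the
shortest of $L$ queues sampled among $N$, and each queue serves in order of arrival.
We prove a central limit theorem (CLT) in equilibrium as $N$ goes to infinity, for fixed
$L\ge2$, every subcritical load, and every service law with nonincreasing hazard rate
and finite variance. The tails of the empirical measure of the queue lengths, centered at the
mean-field fixed point and multiplied by $\sqrt N$, converge in finite-dimensional laws
to a stationary Gaussian process. The convergence holds on the Skorokhod space, for the
product topology, if the service distribution function is bounded by a positive power near $0$.
At each fixed level the bias and the mean square error are $O(1/N)$.
Pareto and Weibull services are among those covered, and the proof uses conservation of work
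in place of exponential stability. It also uses a finite-dimensional CLT out of equilibrium,
which we prove for independent initial states and an arbitrary service law.
\end{quote}

\section{Introduction}

\subsection{The queuing model}

There are $N$ single server queues with infinite buffers, and $L\ge2$ is fixed.
Customers form a Poisson stream of rate $N\alpha$. Each one draws a uniform ordered sample of $L$
distinct queues and joins the first queue of minimal length in it, so that ties are broken
uniformly. The service requirements are independent copies of a positive random variable $S$ of law $G$,
independent of the arrivals and samples. We set $\Gb(a)=\PP(S>a)$.

With $X^N_i(t)$ the length of queue $i$, the object of study is
\[
R^N_t(k)=\frac1N\sum_{i=1}^N\One_{X^N_i(t)\ge k}\,,\qquad k\in\NN\,.
\]
It takes values in the set $\mathcal V$ of nonincreasing sequences $v$ with $v(0)=1$ and $\lim v=0$.
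For non-exponential $G$ the process $R^N$ is in general not Markov.

Let $(x)_L=x(x-1)\cdots(x-L+1)$ and $f^N(r)=(Nr)_L/(N)_L$. When $R^N=v$, a customer joins a queue of length at
least $k$ with probability $f^N(v(k))$. Hence a given queue of length $k$ receives customers at rate
$\lambda^N(v)(k)$, where
\begin{equation}\label{rates}
\lambda^N(v)(k)=\alpha\,\frac{f^N(v(k))-f^N(v(k+1))}{v(k)-v(k+1)}\,,\qquad
\lambda(v)(k)=\alpha\,\frac{v(k)^L-v(k+1)^L}{v(k)-v(k+1)}
\end{equation}
are read as polynomials. This rate is at most $\alpha L$, the rate at which the queue is sampled.
We have $f^N(r)=r^L+O(1/N)$ and $\lambda^N=\lambda+O(1/N)$ uniformly.

\subsection{Laws of large numbers}

For exponential services, the law of large numbers (LLN) for $R^N$ and its doubly exponential fixed point are due to
Vvedenskaya et al.~\cite{VDK} and Mitzenmacher~\cite{Mitz}. Graham~\cite{Gr00} proved chaoticity on path space.
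In equilibrium the bias is $O(1/N)$, see Luczak and McDiarmid~\cite{LM}.

Bramson, Lu and Prabhakar~\cite{BLP10} set out a program for general service laws, based on the asymptotic
independence of the queues in equilibrium. For the present routing and first-in first-out (FIFO) service,
they proved this independence in \cite{BLP12} at every subcritical load when the hazard rate of $G$ is nonincreasing,
and at small load when $G$ has two moments. They showed in \cite{BLP13} that the limit depends strongly on the tail of $G$.
Aghajani and Ramanan~\cite{AR} obtained the transient hydrodynamic limit, and Agarwal and Ramanan~\cite{AgR} studied its
invariant states. Van Houdt~\cite{VH} proved global attraction for hyperexponential services and finite buffers.

\subsection{Central limit theorems}

Rates of convergence and confidence intervals require a study of the fluctuations.
For exponential services, Graham proved functional CLTs out of equilibrium \cite{Gr03b} and in equilibrium \cite{Gr03a},
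see also \cite{Gr05}. Luczak and Norris~\cite{LN} gave strong approximations, and Bhamidi et al.~\cite{BBD}
let $L$ grow with $N$, again for exponential services. To our knowledge, no CLT in equilibrium was known for this network with
non-exponential services, nor any rate of convergence at general load in the theorem of \cite{BLP12}.

The equilibrium is the difficult case, since nothing is known in advance about the fluctuations of the invariant law.
The proof in \cite{Gr03a} rests on the spectral theory of birth and death processes and on the exponential stability
of the limit equation. The general error bounds of Ying~\cite{Ying} and Gast~\cite{Gast} also assume exponential stability.
This cannot be expected when $G$ has a heavy tail, since the services in progress are then remembered for a long time.

We prove the equilibrium CLT (Theorem~\ref{main}) and $O(1/N)$ bounds on the bias and the mean square error at each level
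(Theorem~\ref{rate}). The assumptions are those of the theorem of \cite{BLP12} for FIFO service and nonincreasing hazard rate,
together with a finite variance. Tightness on path space uses one more mild condition, on $G$ near $0$.
We do not treat infinite variance, and we use the product topology rather than the weighted spaces of \cite{Gr03a,Gr03b}.

The main idea is as follows. Run two ordered copies of the network under the monotone coupling of \cite{BLP12}.
The excess work of the upper copy can only be removed by servers which are idle in the lower copy.
This bounds the {\em time integral\/} of the influence of a perturbation on $R^N(1)$, for all $N$ and all initial states.
A counting argument carries the bound to every level, and a martingale decomposition turns it into a variance bound.
A second moment computation then shows that the remote past contributes a negligible part of this variance,
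which reduces the problem to a CLT on a finite horizon.

Bounding martingale increments by a coupling is a classical device, see for instance Barbour et al.~\cite{BBL}.
Our finite horizon CLT (Theorem~\ref{trans}) adapts the coupling of Sznitman~\cite{Sz} and the linearization of
Tanaka~\cite{Ta}, see also Shiga and Tanaka~\cite{ST}.
Section~\ref{Sres} defines the limits and states the results, and Section~\ref{Sproofs} proves them.

\section{The central limit theorems}\label{Sres}

We start out of equilibrium, with any $G$ and any $\alpha>0$. The state $y$ of a queue is the list of the residual
requirements of its customers in order of arrival. Its length is $|y|$, and an arrival with requirement $r$ changes it to $y\oplus r$.
A {\em discipline\/} is a deterministic measurable flow on these lists, along which $|y|$ is nonincreasing
and right-continuous. Each queue follows this flow between its arrivals. Examples are FIFO, processor sharing, and
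shortest remaining processing time.

\begin{lem}\label{nonlin}
For each initial law $\nu$ there is a single queue $Y$, unique in law, with arrival rate $\lambda(u_t)(|Y_t|)$,
where $u_t(k)=\PP(|Y_t|\ge k)$. On bounded time intervals, $u$ depends continuously on $\nu$, for the uniform and
total variation norms.
\end{lem}

\begin{proof}
Take two queues with initial laws $\nu,\nu'$ and rates $\lambda(v_t),\lambda(v'_t)$, for measurable $\mathcal V$-valued $v,v'$.
They can be coupled so as to agree on $[0,t]$ outside an event of probability at most
$\|\nu-\nu'\|_{\rm TV}+\alpha L^2\int_0^t\|v_s-v'_s\|_\infty ds$.
We conclude by Picard iteration and the Gronwall Lemma.
\end{proof}

For $s\le t$ and $k\ge1$, using the transition function of $Y$, let
\begin{gather*}
\phi^{t,k}_s(y)=\PP(|Y_t|\ge k\mid Y_s=y)\,,\qquad
\nabla\phi(y)=\int\bigl(\phi(y\oplus r)-\phi(y)\bigr)\,G(dr)\,,\\
\gamma_{s,t}(k,l)=\EE\bigl(\One_{|Y_s|=l}\nabla\phi^{t,k}_s(Y_s)\bigr)\,,\qquad
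\lin_{s,t}z(k)=\sum_{l\ge0}\gamma_{s,t}(k,l)\,\bigl(\lambda'(u_s)z\bigr)(l)\,.
\end{gather*}
Here $\lambda'$ is the differential of $\lambda$, and $z$ is a bounded sequence with $z(0)=0$.
The absolute row sums of the matrix $\lin_{s,t}$ are at most $\alpha L^2$. Hence the Volterra equation
\begin{equation}\label{volt}
z_t=\zeta_t+\int_0^t\lin_{s,t}z_s\,ds
\end{equation}
is solved by its Neumann series. Let $\Psi$ be the solution for $\zeta_t(k)=\One_{|Y_t|\ge k}$, $k\ge1$.
It is a functional of the path of $Y$, bounded on bounded time intervals.

We need initial states which are independent but not identically distributed. Let $\mathcal X$ be a Polish space of labels, and
$(\nu_\xi)_{\xi\in\mathcal X}$ a family of initial laws which is continuous in total variation.

\begin{thm}\label{trans}
Let $G$, $\alpha$ and the discipline be arbitrary. Let the queues start independently with laws
$\nu_{\xi^N_1},\dots,\nu_{\xi^N_N}$, where $N^{-1}\sum_i\delta_{\xi_i^N}$ converges weakly to $\pi$.
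Define $u$ and $\Psi$ from $\nu=\int\nu_\xi\,\pi(d\xi)$.
Then $\sqrt N(R^N-\EE R^N)$ converges in finite-dimensional laws to the centered Gaussian process $Z$ with
\begin{equation}\label{cov}
\Cov\bigl(Z_s(k),Z_t(l)\bigr)=\int\Cov_\xi\bigl(\Psi_s(k),\Psi_t(l)\bigr)\,\pi(d\xi)\,,
\end{equation}
where $\Cov_\xi$ refers to the queue with rates $\lambda(u_t)$ and initial law $\nu_\xi$.
For i.i.d.\ initial states of law $\nu$, the centering $\EE R^N$ may be replaced by $u$.
\end{thm}

Thus $Z$ solves (\ref{volt}) when $\zeta$ is the Gaussian fluctuation of independent queues.
This equation takes the place of the Ornstein-Uhlenbeck equation of \cite{Gr03b}.

We turn to the equilibrium. The unit of time is the mean service time, and we assume:
\begin{itemize}
\item[(D)] The discipline is FIFO, $\alpha<1$, $\EE S=1$, $\EE S^2<\infty$, and $\Gb(a)=\exp(-\int_0^ah)$ with $h$
nonincreasing on $(0,\infty)$.
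\end{itemize}
We take $h$ right-continuous; it may be unbounded near $0$. For tightness on path space we also use
\begin{equation}\label{small}
\PP(S\le a)=O(a^\eta)\ \text{ as }a\to0,\quad\text{for some }\eta>0\,.
\end{equation}
The conditions on $G$ in (D) and (\ref{small}) hold, after scaling, for hyperexponential laws, for gamma and Weibull laws of shape at most $1$,
and for the Pareto laws $\Gb(a)=(1+a)^{-\theta}$ with $\theta>2$.

Let $A^N_i(t)$ be the age of the service in progress at queue $i$, set to $0$ if the queue is empty.
Then $\bX^N=(X^N_i,A^N_i)_{i\le N}$ is Markov. For $\alpha\EE S<1$ the network is positive recurrent, see Foss and Chernova~\cite{FC}
and Bramson~\cite{Br}. It regenerates at the empty state, where it stays for an exponential time. So it has a unique invariant law,
to which it converges in total variation from almost every state.

For $v$ in $\mathcal V$, let $q^v_t(j,l)$ be the transition function of the pure birth process with rates $\lambda(v)$, and
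\[
b_v(j)=\alpha\bigl(v(j)^L-v(j+1)^L\bigr)\,,\quad j\ge0\,,\qquad
\sigma_v(j)=b_v(j)+\One_{j=1}b_v(0)\,,\quad j\ge1\,.
\]
In a mean-field equilibrium, $\sigma_v(j)$ is the rate at which services start in queues of length $j$. The fixed point equations are
\begin{equation}\label{fix}
v(1)=\alpha\,,\qquad v(l)-v(l+1)=\sum_{j=1}^l\sigma_v(j)\int_0^\infty\Gb(a)\,q^v_a(j,l)\,da\,,\quad l\ge1\,.
\end{equation}

\begin{thm}\label{rate}
Assume {\rm (D)} and let the networks be in equilibrium.
\\
(a) The system (\ref{fix}) has a unique solution $\ut$ in $\mathcal V$, and $\ut$ is strictly decreasing. The empirical measure of
$(X^N_i(0),A^N_i(0))_{i\le N}$ converges weakly, in probability, to the law $\pit$ given by
\[
\pit\{(0,0)\}=1-\alpha\,,\qquad \pit(l,da)=\Gb(a)\sum_{j=1}^l\sigma_\ut(j)\,q^\ut_a(j,l)\,da\,,\quad l\ge1\,.
\]
(b) For each $k$ there is $C_k<\infty$ such that for all $N\ge L$
\[
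\bigl|\EE R^N_0(k)-\ut(k)\bigr|+\EE\bigl(R^N_0(k)-\ut(k)\bigr)^2\le\frac{C_k}N\,,\qquad
\Var R^N_0(1)\le\frac{\alpha\,\EE S^2}{2N}\,.
\]
(c) For fixed $k_1,\dots,k_n$ we have
$\PP(X^N_1(0)\ge k_1,\dots,X^N_n(0)\ge k_n)=\ut(k_1)\cdots\ut(k_n)+O(1/N)$.
\end{thm}

Part (a) is essentially the LLN of \cite{BLP12}, which our proof recovers. For the level by level solution of the fixed point equations,
compare \cite{AgR}.

Now take as labels the pairs $\xi=(x,a)$ of a length and an age. Under $\nu_{(x,a)}$ there are $x$ independent residual requirements.
The first has the law of $S-a$ given $S>a$, and the others have law $G$.
This family is continuous in total variation because $G$ has a density. The main result is the following.

\begin{thm}\label{main}
Assume {\rm (D)}, let the networks be in equilibrium, and set $Z^N=\sqrt N(R^N-\ut)$.
Let $Z$ be the Gaussian process (\ref{cov}) for $\pi=\pit$.
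\\
(a) As $T\to\infty$, the process $(Z_{T+t})_{t\ge0}$ converges in finite-dimensional laws to a stationary centered Gaussian process $\tilde Z$,
and $\Var\tilde Z_0(k)>0$ for all $k\ge1$.
\\
(b) As $N\to\infty$, the process $Z^N$ converges to $\tilde Z$ in finite-dimensional laws.
\\
(c) If moreover (\ref{small}) holds, then $\tilde Z$ has a continuous version and $Z^N$ converges to it in law in
$\DD(\RR_+,\RR^\NN)$, where $\RR^\NN$ has the product topology.
\end{thm}

In particular the invariant laws satisfy a CLT, and $N^{-1/2}$ is the exact order of the error at every level $k\ge1$.

\section{The proofs}\label{Sproofs}

We often drop the superscript $N$. Constants $c,C>0$ may depend on $\alpha$, $L$, $G$ and the levels under consideration, but never on $N$.

\subsection{Out of equilibrium}

{\em Proof of Theorem~\ref{trans}\/}. Fix a horizon $T$, on which the constants may depend.
Define $u^N$, $\phi$, $\gamma^N$, $\lin^N$ and $\Psi^N$ from the initial law $\nu^N=N^{-1}\sum_i\nu_{\xi_i^N}$.

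Give each queue an independent Poisson measure of intensity $ds\,d\theta\,G(dr)$, with $\theta\in[0,\alpha L]$.
Queue $i$ of the network, with state $y_i$, accepts a point as an arrival if $\theta\le\lambda^N(R)(|y_i|)$ just before it.
Let $Y_i$ have the same initial state and accept the point if $\theta\le\lambda(u^N_s)(|Y_i|)$.
The $Y_i$ are independent, and their empirical tails $R^Y$ have mean $u^N$.
Symmetrization, followed by the Doob inequality for the random signs arranged by decreasing $|Y_i(t)|$, gives
$\EE\|R^Y_t-u^N_t\|_\infty^2\le16/N$.

Let $\varrho_t$ be the proportion of indices $i$ for which $y_i$ and $Y_i$ have not accepted the same points by time $t$.
Then $\|R_t-R^Y_t\|_\infty\le\varrho_t$, and the counting process $N\varrho$ has intensity at most
$CN(\varrho_t+\|R^Y_t-u^N_t\|_\infty+1/N)$. The martingale part of $\varrho$ has variance at most $\alpha LT/N$.
With $z^N=\sqrt N(R-u^N)$, the Gronwall Lemma yields
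\begin{equation}\label{apriori}
\sup_{t\le T}\EE\bigl(N\varrho_t^2+\|z^N_t\|_\infty^2\bigr)\le C\,.
\end{equation}

Conditioning on the first arrival shows that, along the flow, $s\mapsto\phi_s^{t,k}(y(s))$ is absolutely continuous with derivative
$-\lambda(u^N_s)(|y(s)|)\nabla\phi_s^{t,k}(y(s))$. We apply this to $y_i$ and $Y_i$, add the jumps, and subtract. This gives
\begin{equation}\label{duh}
R_t(k)-R^Y_t(k)=M+\int_0^t\sum_l\hat\gamma_{s,t}(k,l)\bigl(\lambda^N(R_s)(l)-\lambda(u^N_s)(l)\bigr)\,ds\,,
\end{equation}
where $\hat\gamma_{s,t}(k,l)=N^{-1}\sum_i\One_{|y_i(s)|=l}\nabla\phi^{t,k}_s(y_i(s))$.
Here $NM$ is a sum of integrals against the compensated Poisson measures. The integrands are bounded, and vanish unless $y_i\ne Y_i$ or
$\theta$ lies between the two acceptance rates. Thus $\EE M^2\le CN^{-3/2}$ by (\ref{apriori}).

Comparing with the $Y_i$, we have for every $n$
\[
\EE\sum_l|\hat\gamma_{s,t}(k,l)-\gamma^N_{s,t}(k,l)|\le2\EE\varrho_s+nN^{-1/2}+2u^N_s(n)\,.
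\]
The functions $\xi\mapsto\nu_\xi(B)$, indexed by the events $B$, are bounded and equicontinuous, so $\nu^N\to\nu$ in total variation.
As arrival rates are bounded, $u^N_s(n)\to0$ as $n\to\infty$, uniformly in $N$ and $s\le T$.
The sum above is at most $2$, and therefore tends to $0$ in $L^2$, uniformly in $s,t,k$. Also
\[
\sqrt N\bigl(\lambda^N(R_s)-\lambda(u^N_s)\bigr)=\lambda'(u^N_s)z^N_s+O\bigl(N^{-1/2}(1+\|z^N_s\|_\infty^2)\bigr)\,.
\]
Hence (\ref{duh}) and (\ref{apriori}) give
\[
z^N_t=\sqrt N(R^Y_t-u^N_t)+\int_0^t\lin^N_{s,t}z^N_s\,ds+o(1)
\]
for the norm $\sup_{t\le T,k}\EE|\cdot|$. The Neumann series is bounded for this norm, so that
\[
z^N=N^{-1/2}\sum_{i=1}^N\bigl(\Psi^N(Y_i)-\EE\Psi^N(Y_i)\bigr)+o(1)\,.
\]
In particular $\EE z^N\to0$, and the centerings $u^N$ and $\EE R$ are equivalent.

By Lemma~\ref{nonlin} and its proof, $u^N\to u$ uniformly, and the path laws of the queue with rates $\lambda(u^N)$ converge in total variation,
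uniformly in the starting time and state. Thus $\lin^N\to\lin$ for the row sum norm, and $\Psi^N\to\Psi$ uniformly.
The covariances of the last sum therefore converge to (\ref{cov}), in which the integrand is bounded and continuous in $\xi$.
The Lindeberg theorem concludes. \hfill$\Box$

\subsection{The total influence of a perturbation}

From now on (D) holds. The law of $S-a$ given $S>a$ is stochastically nondecreasing in $a$. Its first two moments $m(a)$ and $m_2(a)$ are
thus nondecreasing, with $m(0)=1$. The martingale $t\wedge S+m(t)\One_{S>t}$ has finite variation, limit $S$, and a single jump $-m(S)$,
so that $\EE m(S)^2=\Var S$.

In equilibrium services start at each queue at mean rate $\alpha$, by symmetry.
Hence $\EE(\One_{X_1>0}\psi(A_1))=\alpha\int\psi\Gb$ for $\psi\ge0$. The law of $(\One_{X_1>0},A_1)$ does not depend on $N$, and
\begin{equation}\label{ages}
\EE R(1)=\EE\bigl(\One_{X_1>0}h(A_1)\bigr)=\alpha\,,\quad \EE m(A_1)<\infty\,,\quad
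\EE\bigl(\One_{X_1>0}h(A_1)m(A_1)^2\bigr)=\alpha\Var S\,.
\end{equation}

Let $\mathcal E$ be exponential of rate $\alpha L$ and independent of $S$, and set $p=\PP(S<\mathcal E)>0$ and $c_0=\EE(S\wedge\mathcal E)>0$.
Given a stopping time at which a queue is busy, call {\em quiet period\/} the time until this queue is next sampled or next completes a service.
Since $h$ is nonincreasing, a quiet period has conditional mean at least $c_0$.

For states $\bx=(x_i,a_i)_{i\le N}$, write $\bx\le\bx'$ if $x_i\le x'_i$ and $a_i\le a_i'$ for all $i$.
As in \cite{BLP12}, we couple a lower copy $\bX$ and an upper copy $\bX'$ started from such states. They have the same arrivals and samples.
If queue $i$ is busy in both, it has joint departures at rate $h(a_i')$, and departures in the lower copy alone at rate $h(a_i)-h(a_i')$.
If it is busy in the upper copy only, it has departures there at rate $h(a'_i)$.

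Departures and aging preserve the order. If a customer joins $j$ in the lower copy and $i\ne j$ in the upper copy, then
\begin{equation}\label{split}
x_j\le x_i\le x_i'\le x_j'\quad\text{and}\quad x_j<x_j'\,,
\end{equation}
since one of the two outer inequalities is strict, according to which of $i,j$ comes first in the sample.
So arrivals also preserve the order.

The conditional mean of the work in a queue is $w(x,a)=x-1+m(a)$. Define
\begin{gather*}
D_k(t)=\#\{i:X_i(t)<k\le X_i'(t)\}=N\bigl(R'_t(k)-R_t(k)\bigr)\,,\qquad D=\sum_{k\ge1}D_k\,,\\
B=\sum_i\bigl(m(A'_i)-m(A_i)\bigr)\,,\qquad \Delta=D+B=\sum_i\bigl(w(X_i',A_i')-w(X_i,A_i)\bigr)\,.
\end{gather*}
Work enters both copies at mean rate $N\alpha$, and each busy server removes it at rate $1$. Therefore
\begin{equation}\label{work}
\EE\Delta(t)=\Delta(0)-\int_0^t\EE D_1(s)\,ds\,,\qquad\text{so that}\qquad\int_0^\infty\EE D_1(s)\,ds\le\Delta(0)\,.
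\end{equation}
Let $\Phi_k(\bX)=Nf^N(R(k))$. The identity $(n+1)_L-(n)_L=L(n)_{L-1}$ gives
\begin{equation}\label{incr}
\bigl(LR(k)^{L-1}-C/N\bigr)D_k\le\Phi_k(\bX')-\Phi_k(\bX)\le LR'(k)D_k\,.
\end{equation}
The next lemma is the basic estimate. Working with $\Phi_k$ rather than $R(k)$ makes it valid for all initial states.

\begin{lem}\label{infl}
For each $k\ge1$ there is $C_k$ such that for all $N$ and all $\bx\le\bx'$
\[
\int_0^\infty\EE\bigl(\Phi_k(\bX'_t)-\Phi_k(\bX_t)\bigr)\,dt\le C_k\,\Delta(0)\,.
\]
\end{lem}

\begin{proof}
Call {\em $k$-descent\/} a departure from a queue $i$ of the lower copy after which $X_i=k-1$ and $X'_i\ge k$.
Let $n_k$ be the mean total number of $k$-descents.

After a $1$-descent at $i$, this queue is counted in $D_1$ throughout a quiet period of the upper copy. These periods are disjoint for given $i$,
because another $1$-descent requires an arrival. So $c_0n_1\le\Delta(0)$ by (\ref{work}).

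After a $(k+1)$-descent at $i$, with $k\ge1$, the lower copy starts a new service there. With conditional probability $p$ this service ends
before $i$ is sampled again. Meanwhile the upper copy has no departure at $i$, except possibly a joint one at the end.
The end of this service is then a $k$-descent. Distinct $(k+1)$-descents lead to distinct $k$-descents, so $p\,n_{k+1}\le n_k$.
Thus $n_k\le c_0^{-1}p^{1-k}\Delta(0)$.

Finally consider $D_1+\dots+D_k=\sum_i(X_i'\wedge k-X_i\wedge k)\ge0$.
An arrival adds $1$ to $\sum_iX_i\wedge k$ with probability $1-f^N(R(k))$, so arrivals contribute the drift
$-\alpha(\Phi_k(\bX')-\Phi_k(\bX))$. A departure can increase this sum only if it is an $l$-descent with $l\le k$, and then by at most $1$.
Hence $\alpha$ times the integral in the statement is at most $D(0)+n_1+\dots+n_k$.
\end{proof}

\begin{lem}\label{aux}
Let $\bx\le\bx'$ agree outside queue $1$, with $D(0)\le1$. Then
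\[
\int_0^\infty\EE B(t)\,dt\le m_2(a_1')+C\Delta(0)\,,\qquad \EE\sup_{t\le T}D(t)^2\le C_T\,,
\]
where $C$ and $C_T$ depend neither on $N$ nor on the initial states.
\end{lem}

\begin{proof}
Call a service of the upper copy {\em unmatched\/} if the same queue is empty in the lower copy just after it starts,
or if it is in progress at queue $1$ at time $0$. During any other service the two ages are equal, since they start equal and
the departure is then joint. So $B$ is at most the sum of $m(A'_i)$ over the unmatched services in progress.

An unmatched service started after time $0$ begins with a quiet period during which its queue is counted in $D_1$.
By (\ref{work}) the mean number of such services is at most $\Delta(0)/c_0$. Each contributes to $\int B$ at most $\int_0^Sm(a)\,da$, of mean $\EE S^2/2$.
The initial one contributes at most $m_2(a_1')/2$ in mean. This proves the first bound.

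Call a queue {\em touched\/} from the first time its two states differ. By (\ref{split}), a new queue is touched only at an arrival which samples
a touched queue, and one at a time. The number $H$ of queues touched by time $T$ is thus dominated by a Yule process of rate $\alpha L$ at time $T$,
and has a geometric tail. Now $D$ increases only by departures from touched queues in the lower copy.
Given the past when a queue is touched, the number of its later departures up to time $T$ is dominated by $1$ plus the number of renewals of $G$
in $[0,T]$, which has a second moment. The Minkowski inequality bounds the $L^2$ norm of $\sup_{t\le T}D(t)$ by $1+C_T\sum_{n\ge1}\PP(H\ge n)^{1/2}$.
\end{proof}

\subsection{Variance and bias in equilibrium}

Unless stated otherwise, $\bX$ now denotes the stationary network, indexed by $\RR$, and $Q_t$ is its semigroup.
We use the seminorm $\|U\|_N=(N\Var U)^{1/2}$.

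Let $\bx^{+i}$ and $\bx^{-i}$ be obtained from $\bx$ by replacing $(x_i,a_i)$ with $(x_i+1,a_i)$ and $((x_i-1)^+,0)$.
Let $\delta^+_T(\bx)$ and $\delta^-_T(\bx)$ be the values of $\EE\Delta(T)$ for the initial pairs $\bx\le\bx^{+1}$ and $\bx^{-1}\le\bx$.
By (\ref{work}) they are nonincreasing in $T$, with $\delta_0^+=1$ and $\delta_0^-=\One_{x_1>0}m(a_1)$. Set
\[
\varepsilon^N(T)=\EE\bigl(\delta_T^+(\bX_0)+\One_{X_1(0)>0}\,h(A_1(0))\,m(A_1(0))\,\delta^-_T(\bX_0)\bigr)\le1+\alpha\Var S\,,
\]
where the bound comes from (\ref{ages}).

\begin{lem}\label{var}
For $k\ge1$ and $T\ge0$ we have
\begin{equation}\label{condvar}
\bigl\|\EE\bigl(f^N(R_T(k))\mid\bX_0\bigr)\bigr\|_N^2\le C_k\,\varepsilon^N(T)\,.
\end{equation}
Moreover $\liminf_N\EE R_0(k)>0$, $\|R_0(k)\|_N\le C_k$, and $\|R_0(1)\|_N^2\le\alpha\EE S^2/2$.
\end{lem}

\begin{proof}
For bounded $\Phi$, the martingale $Q_{t-s}\Phi(\bX_s)$, $s\le t$, is absolutely continuous between jumps.
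Its quadratic variation is therefore the sum of its squared jumps. We use stationarity and let $t\to\infty$, noting that $\Var Q_t\Phi(\bX_0)\to0$.
With $\lambda_i$ the arrival rate at queue $i$, this gives
\begin{multline}\label{poinc}
\Var Q_T\Phi(\bX_0)=\sum_{i=1}^N\EE\int_T^\infty\Bigl\{\lambda_i\bigl(Q_t\Phi(\bX_0^{+i})-Q_t\Phi(\bX_0)\bigr)^2\\
+\One_{X_i>0}\,h(A_i)\bigl(Q_t\Phi(\bX_0)-Q_t\Phi(\bX_0^{-i})\bigr)^2\Bigr\}\,dt\,,
\end{multline}
all rates being taken at time $0$.

For an ordered pair let $g(t)=Q_t\Phi_k(\bx')-Q_t\Phi_k(\bx)$. By (\ref{incr}) and (\ref{work}), $0\le g\le L\Delta(0)$.
Lemma~\ref{infl} and the Markov property at time $T$ then give
$\int_T^\infty g^2\le LC_k\,\Delta(0)\,\EE\Delta(T)$. Exchangeability and (\ref{poinc}) yield (\ref{condvar}).

For $\Phi=NR(1)$ we have instead $g(t)=\EE D_1(t)=-\frac d{dt}\EE\Delta(t)$ and $g(t)\le\EE\Delta(t)$.
So $\int_0^\infty g^2\le\Delta(0)^2/2$, and (\ref{poinc}) gives $\|R_0(1)\|_N^2\le\alpha(1+\Var S)/2$.

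Each arrival at a queue of length at least $k$ opens a quiet period during which the length is at least $k+1$.
For a given queue these periods are disjoint. Hence
\[
\EE R_0(k+1)\ge c_0\,\alpha\,\EE f^N(R_0(k))\ge c_0\,\alpha\bigl((\EE R_0(k))^L-C/N\bigr)\,,
\]
and the lower bounds follow by induction. Thus $r=(\EE f^N(R_0(k)))^{1/L}$ stays away from $0$ for large $N$.
Since $|R_0(k)-r|\le r^{1-L}|R_0(k)^L-r^L|$, the bound on $\|R_0(k)\|_N$ follows from (\ref{condvar}) with $T=0$.
\end{proof}

Let $r^N=\EE R_0$, and $\Pi_t(l,\psi)=N^{-1}\sum_i\One_{X_i(t)=l}\,\psi(A_i(t))$ for $l\ge1$.

\begin{lem}\label{Pi}
For each $l\ge1$, uniformly over nondecreasing $\psi:\RR_+\to[0,1]$, we have $\|\Pi_0(l,\psi)\|_N\le C_l$ and
\begin{equation}\label{mean}
\EE\,\Pi_0(l,\psi)=\sum_{j=1}^l\sigma_{r^N}(j)\int_0^\infty\psi(a)\,\Gb(a)\,q^{r^N}_a(j,l)\,da+O(1/N)\,.
\end{equation}
\end{lem}

\begin{proof}
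We may take $N$ large. Write $q_t(j)=q_t^{r^N}(j,l)$. By Lemma~\ref{var} the rates $\lambda(r^N)(j)$, $j\le l$, are bounded below.
So $q_t(j)$ and its time derivative are at most $Ce^{-ct}$ in absolute value. Let
\[
\psi_t(a)=\psi(a+t)\,\Gb(a+t)/\Gb(a)\,,\qquad \chi_t(j,a)=\One_{j\ge1}\,q_t(j)\,\psi_t(a)\,.
\]
By (D), $\psi_t$ is again nondecreasing with values in $[0,1]$.

We follow $\chi_{-s}(X_i(s),A_i(s))$ for $s\le0$. Between jumps, at a busy queue in state $(j,a)$, the quantity $a-s$ is constant and the derivative is
\[
h(a)\chi_{-s}(j,a)-\lambda(r^N)(j)\bigl(q_{-s}(j+1)-q_{-s}(j)\bigr)\psi_{-s}(a)\,.
\]
The first term compensates the loss of $\chi_{-s}(j,a)$ at a departure.
Let $N\Sigma(j)$ count the services starting in queues of length $j$. Summing over $i$ gives
\begin{multline}\label{rep}
\Pi_0(l,\psi)=\sum_{j=1}^l\int_{-\infty}^0\chi_{-s}(j,0)\,d\Sigma_s(j)\\
+\sum_{j=1}^l\int_{-\infty}^0\bigl(\lambda^N(R_s)-\lambda(r^N)\bigr)(j)\,\bigl(q_{-s}(j+1)-q_{-s}(j)\bigr)\,\Pi_s(j,\psi_{-s})\,ds+M\,.
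\end{multline}
Here $M$ is an integral against the compensated arrivals and departures, with integrands at most $N^{-1}\max_jq_{-s}(j)$ in absolute value.
These events occur at total mean rate $2N\alpha$, so $\EE M=0$ and $\|M\|_N\le C$.

Let $NU(j)$ count the arrivals at queues of length $j$. The compensator of $U(j)$ has density $\alpha f^N(R(j))-\alpha f^N(R(j+1))$, and
\begin{equation}\label{starts}
d\Sigma(j)=dU(j)-dR(j+1)+\One_{j=1}\,dU(0)\,.
\end{equation}
The kernel $t\mapsto\chi_t(j,0)=q_t(j)\psi(t)\Gb(t)$ is bounded in $L^1$, in $L^2$ and in total variation.
We compensate $U$, integrate by parts against $dR$, and apply Lemma~\ref{var}. This shows that the first sum in (\ref{rep}) has seminorm $O(1)$.
Its mean is the right side of (\ref{mean}), since $\EE f^N(R_0(j))=r^N(j)^L+O(1/N)$ by the Taylor formula.

The second sum is $O(N^{-1/2})$ in $L^2$ because $0\le\Pi\le1$. This proves the bound on $\|\Pi_0(l,\psi)\|_N$.
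Now apply this bound to $\Pi_s(j,\psi_{-s})$. Its covariance with $\lambda^N(R_s)(j)$ is $O(1/N)$, and
$\EE\lambda^N(R_s)(j)=\lambda(r^N)(j)+O(1/N)$. So the second sum has mean $O(1/N)$.
\end{proof}

\noindent{\em Proof of Theorem~\ref{rate}\/}.
We have $r^N(1)=\alpha$, and (\ref{mean}) with $\psi=1$ shows that $r^N$ satisfies each equation in (\ref{fix}) up to $O(1/N)$.
Any coordinatewise limit point $\ut$ of $(r^N)$ is positive by Lemma~\ref{var}, is nonincreasing, and solves (\ref{fix}).
Summing over $l$ gives $\alpha-\ut(\infty)=\alpha(1-\ut(\infty)^L)$, hence $\ut(\infty)=0$ and $\ut\in\mathcal V$.
The term $j=1$ in (\ref{fix}) is positive, so $\ut$ is strictly decreasing.

Let $v(l)>0$, and let $\tau_{j,l}$ be a sum of exponential variables of rates $\lambda(v)(j),\dots,\lambda(v)(l)$, independent of each other and of $S$.
Then $\lambda(v)(l)\int\Gb(a)q^v_a(j,l)\,da=\PP(\tau_{j,l}<S)$. After multiplication by $\lambda(v)(l)$, equation $l$ in (\ref{fix}) reads
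\[
J_l(v):=b_v(l)\,\PP(\tau_{l,l}>S)-\sum_{j=0}^{l-1}b_v(j)\,\PP(\tau_{j\vee1,l}<S)=0\,.
\]
The function $J_l$ depends only on $v(1),\dots,v(l+1)$, and is smooth where these are positive.
The variable $v(l+1)$ enters only through $b_v(l)$, which decreases with it, and $\lambda(v)(l)$, which increases with it and is at most $\alpha L$.
Hence on $\mathcal V$
\[
\partial J_l/\partial v(l+1)\le-\alpha Lp\,v(l+1)^{L-1}\,.
\]
By induction on $l$, the solution of (\ref{fix}) in $\mathcal V$ is unique, and so $r^N\to\ut$ coordinatewise.
This partial derivative is nonzero at $\ut$ and $J_l(r^N)=O(1/N)$, so a second induction gives $r^N(l+1)=\ut(l+1)+O(1/N)$.
With Lemma~\ref{var} this proves (b).

Lemma~\ref{Pi} for $\psi=\One_{[a,\infty)}$ completes (a). By exchangeability the probability in (c) equals
$\EE(R_0(k_1)\cdots R_0(k_n))+O(1/N)$, and (c) follows from (b) and the Taylor formula. \hfill$\Box$

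\subsection{Loss of memory and tightness}

Lemma~\ref{infl} bounds the total influence of a perturbation, but does not say when this influence is exerted.
The next lemma shows that in equilibrium it is exerted within a time which does not grow with $N$.

\begin{lem}\label{memory}
We have $\lim_{T\to\infty}\limsup_{N\to\infty}\varepsilon^N(T)=0$.
\end{lem}

\begin{proof}
In this proof $\bX^*$ denotes the stationary network. Let $\bX\le\bX'$ be either of the two coupled pairs used to define $\delta^\pm_T(\bX^*_0)$.
One of the two copies is $\bX^*$, so that $\bX\le\bX^*\le\bX'$.

Let $w_2(x,a)$ be the conditional second moment of the work in a queue in state $(x,a)$. It is nondecreasing in $x$ and $a$, hence
\[
V=\sum_i\bigl(w_2(X'_i,A'_i)-w_2(X_i,A_i)\bigr)\ge0\,.
\]
Service gives $w_2$ the drift $-2w$, and an arrival adds $2w+\EE S^2$ to it.
Both copies have total arrival rate $N\alpha$. With obvious notation, the drift of $V$ is therefore
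\[
-2\Delta+2\sum_i(\lambda_i'w_i'-\lambda_iw_i)\,.
\]

We split $w=x+(m(a)-1)$. Since $\sum_i\lambda_iX_i=\alpha\sum_{k\ge1}\Phi_k(\bX)$, (\ref{incr}) gives
\[
\sum_i(\lambda_i'X_i'-\lambda_iX_i)\le\alpha L\sum_{k\ge1}R'(k)D_k\,.
\]
Next, $\lambda_i'-\lambda_i$ is at most the rate of customers who join $i$ in the upper copy and some $j\ne i$ in the lower copy.
By (\ref{split}), such a $j$ is counted in $D_{X_i}$ or in $D_{X_i+1}$, where $D_0=0$.
A given pair of queues is sampled together at rate at most $\alpha L^2/N$. Hence
\[
\sum_i\bigl\{\lambda_i'(m(A_i')-1)-\lambda_i(m(A_i)-1)\bigr\}\le\alpha LB+\frac{\alpha L^2}N\sum_i(m(A_i)-1)(D_{X_i}+D_{X_i+1})\,.
\]
Let $\Theta_k=N^{-1}\sum_i\One_{X^*_i\ge k-1}\,m(A_i^*)$, which is nonincreasing in $k$.
Using $\bX\le\bX^*$ and $R'\le R^*+D/N$, we find that the drift of $V$ is at most
\begin{equation}\label{drift}
-2D+2\alpha LB+2\alpha L^2\sum_{k\ge1}(\Theta_k+D/N)\,D_k\,.
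\end{equation}

The law of $m(A^*_1)$ is integrable and independent of $N$. So Theorem~\ref{rate}(a) shows that, at each time, $\Theta_k$ converges in $L^1$ to
$\theta_k=\int\One_{x\ge k-1}m(a)\,d\pit$, and $\theta_k\to0$ as $k\to\infty$. Fix $K$ with $2\alpha L^2\theta_{K+1}\le1$.

Fix $n$, $T$ and $\bar d\ge1$. Let $\Omega=\{X^*_1(0)\le n,\,A_1^*(0)\le n\}$ and $\tau=T\wedge\inf\{t:D(t)>\bar d\}$.
Below, $C_n$ depends neither on $T$ nor on $\bar d$, and $o(1)$ refers to $N\to\infty$.
On $\Omega$ the quantities $V(0)$, $\Delta(0)$ and $m_2(A_1'(0))$ are at most $C_n$. Before $\tau$, (\ref{drift}) is at most
\[
-D+CB+C\sum_{k\le K}D_k+C\bar d\,\bigl(|\Theta_1-\theta_1|+|\Theta_{K+1}-\theta_{K+1}|+\bar d/N\bigr)\,.
\]
Since $V\ge0$, optional stopping (after localization) and Lemma~\ref{aux} give
\[
\EE\,\One_\Omega\int_0^\tau D\,dt\le C_n+C\sum_{k\le K}\EE\,\One_\Omega\int_0^\tau D_k\,dt+o(1)\,.
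\]
Before $\tau$ we have $D_k\le\bar d$ and $|R(k)-R^*(k)|\le\bar d/N$, and $R^*(k)\to\ut(k)>0$ in $L^1$. So (\ref{incr}) and Lemma~\ref{infl} yield
\[
L\ut(k)^{L-1}\,\EE\,\One_\Omega\int_0^\tau D_k\,dt\le C_n+o(1)\,,\qquad k\le K\,.
\]
By Lemma~\ref{aux}, $\EE\int_\tau^TD\,dt\le TC_T/\bar d$. We let $N\to\infty$ and then $\bar d\to\infty$, and add the bound on $\int\EE B$.
Since $\delta_t^\pm$ is nonincreasing in $t$, we obtain
\[
T\,\limsup_N\EE\bigl(\One_\Omega\,\delta^\pm_T(\bX_0^*)\bigr)\le\limsup_N\EE\,\One_\Omega\int_0^T\Delta\,dt\le C_n\,.
\]

Now $\limsup_N\PP(\Omega^c)\to0$ as $n\to\infty$. Hence $\lim_T\limsup_N\PP(\delta_T^\pm(\bX_0^*)>\epsilon)=0$ for every $\epsilon>0$.
Finally $\delta_T^+\le1$ and $\delta_T^-\le m(A_1^*)$, while $\One_{X^*_1>0}h(A^*_1)m(A^*_1)^2$ has an integrable law independent of $N$ by (\ref{ages}).
The lemma follows by uniform integrability.
\end{proof}

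\begin{lem}\label{tight}
If (\ref{small}) holds, then for each $k\ge1$ the processes $Z^N(k)$ are tight in $\DD(\RR_+,\RR)$, with continuous limit points.
\end{lem}

\begin{proof}
We may take $\eta<1/2$. Since $ah(a)\le-\log\Gb(a)$, we have $h(a)\le Ca^{\eta-1}$ on $(0,1]$. Write $R_t(k)-R_0(k)=I_t+M_t$ with
\[
I_t=\int_0^t\bigl\{\alpha f^N(R_s(k-1))-\alpha f^N(R_s(k))-\Pi_s(k,h)\bigr\}\,ds\,.
\]
Then $M$ is a martingale with $\|M_t\|_N^2\le2\alpha t$, and $\EE I_t=0$ by stationarity. Suppose that for some $\kappa\in[0,1/2]$
\begin{equation}\label{holder}
\|R_t(j)-R_0(j)\|_N\le C_j\,t^\kappa\qquad\text{for all }j\ge1\text{ and }0<t\le1\,.
\end{equation}
This holds for $\kappa=0$ by Lemma~\ref{var}. By (\ref{starts}), the increments of $\Sigma(j)$ then satisfy the same bound.

By linearity, (\ref{rep}) applies with $l=k$ and $\psi=\One_{[0,a)}$, where $a\le1$. For this $\psi$ all the integrals run over $[-a,0]$.
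The three terms have seminorms $O(a^\kappa)$, $O(a)$ and $O(a^{1/2})$, the first by integration by parts.

If $a\le t\le1$, we instead shift (\ref{rep}) to time $s$ and integrate over $s\in[0,t]$ before estimating.
The first term becomes $\sum_j\int_0^a\chi_r(j,0)(\Sigma_{t-r}(j)-\Sigma_{-r}(j))\,dr$, of seminorm $O(at^\kappa)$.
The second has seminorm $O(at)$. The third is a stochastic integral over $[-a,t]$ with integrands at most $a/N$ in absolute value,
of seminorm $O(at^{1/2})$. The two cases together give
\[
\Bigl\|\int_0^t\Pi_s(k,\One_{[0,a)})\,ds\Bigr\|_N\le C\,(a\wedge t)(a\vee t)^\kappa\,,\qquad 0<a,t\le1\,.
\]

Now $h=h\wedge h(1)+\int_{(0,1]}\One_{[0,a)}\,\mu(da)$ for the positive measure $\mu=-dh$, and $\mu(a/2,a]\le Ca^{\eta-1}$.
The function $h\wedge h(1)$ is bounded and monotone, so it is covered by Lemma~\ref{Pi}.
Summing over dyadic intervals, and using $\kappa+\eta<1$, we get
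\[
\|I_t\|_N\le Ct+C\int_{(0,1]}(a\wedge t)(a\vee t)^\kappa\,\mu(da)\le Ct^{\kappa+\eta}\,.
\]
As $k$ is arbitrary, (\ref{holder}) holds with $(\kappa+\eta)\wedge\frac12$ in place of $\kappa$.
After finitely many steps it holds with $\kappa=1/2$, and then $N\EE I_t^2\le Ct^{1+2\eta}$.
The continuous processes $\sqrt NI$ have stationary increments, so they are tight by the Kolmogorov criterion.

The martingale $\sqrt NM$ has jumps of size $N^{-1/2}$. Its bracket at time $t$ has variance $O(1/N)$ by the same bounds,
and mean converging to $2b_\ut(k-1)t$. It converges to a Brownian motion by the martingale CLT, Theorem~7.1.4 in \cite{EK}.
Finally $Z^N_0(k)$ is bounded in $L^2$ by Theorem~\ref{rate}.
\end{proof}

\noindent{\em End of the proof of Theorem~\ref{main}\/}.
By Theorem~\ref{rate}(b) and the Taylor formula,
\[
\sqrt N\bigl(f^N(R_t(k))-\EE f^N(R_t(k))\bigr)-L\ut(k)^{L-1}Z^N_t(k)\longrightarrow0\quad\text{in }L^1\,.
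\]
Hence (\ref{condvar}) and Lemma~\ref{memory} give
\begin{equation}\label{forget}
\lim_{T\to\infty}\limsup_{N\to\infty}\EE\bigl|\EE(Z^N_T(k)\mid\bX_0)\bigr|=0\,.
\end{equation}

Let $\hat Z^N=Z^N-\EE(Z^N\mid\bX_0)$. Given $\bX_0$, the residual requirements in the different queues are independent,
with laws $\nu_{(X_i(0),A_i(0))}$. By Theorem~\ref{rate}(a), the empirical measure of these labels converges in probability to $\pit$.
So Theorem~\ref{trans} shows that the conditional finite-dimensional laws of $\hat Z^N$ converge in probability to those of $Z$.
The unconditional laws then converge as well.

Fix times $t_1,\dots,t_n$ and levels $k_1,\dots,k_n$. Let $\mathcal L_N$ be the law of $(Z^N_{T+t_j}(k_j))_{j\le n}$,
which does not depend on $T$, and let $\mathcal G_T$ be the law of $(Z_{T+t_j}(k_j))_{j\le n}$.
For the bounded Lipschitz distance, (\ref{forget}) gives
\[
\lim_{T\to\infty}\limsup_{N\to\infty}d_{\rm BL}(\mathcal L_N,\mathcal G_T)=0\,.
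\]
Thus $(\mathcal G_T)$ is Cauchy as $T\to\infty$. Its limit is centered Gaussian, and is also the limit of $\mathcal L_N$.
These limits are consistent and invariant under time shifts. They define $\tilde Z$, and the convergences in (a) and (b) are proved.
Lemma~\ref{tight} then gives (c).

It remains to check that the variances are positive. Letting $N\to\infty$ in
\[
\bigl|\EE e^{iZ^N_T(k)}\bigr|\le\EE\bigl|\EE(e^{i\hat Z^N_T(k)}\mid\bX_0)\bigr|
\]
shows that $\Var\tilde Z_0(k)\ge\Var Z_T(k)$ for every $T$.
For $\pi=\pit$ we have $u_t=\ut$, since $R^N_t$ converges to both by (\ref{apriori}) and Theorem~\ref{rate}.
Take $T$ small and a label of length $k-1$. Then $\PP_\xi(|Y_T|\ge k)$ lies between $\Gb(T)(1-e^{-\lambda(\ut)(k-1)T})$ and $\alpha LT$,
and $\Psi_T(k)=\One_{|Y_T|\ge k}+O(T)$ uniformly. So the standard deviation of $\Psi_T(k)$ under $\nu_\xi$ is at least $c\sqrt T-CT>0$.
These labels have mass $\ut(k-1)-\ut(k)>0$, and $\Var Z_T(k)>0$ by (\ref{cov}). \hfill$\Box$

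\begin{thebibliography}{99}\small

\bibitem{AgR} Agarwal, P. and Ramanan, K. (2020). Invariant states of hydrodynamic limits of randomized load balancing networks. arXiv preprint.

\bibitem{AR} Aghajani, R. and Ramanan, K. (2019). The hydrodynamic limit of a randomized load balancing network. {\em Ann. Appl. Probab.} {\bf 29}.

\bibitem{BBL} Barbour, A. D., Brightwell, G. and Luczak, M. (2022). Long-term concentration of measure and cut-off. {\em Stochastic Process. Appl.} {\bf 152}.

\bibitem{BBD} Bhamidi, S., Budhiraja, A. and Dewaskar, M. (2022). Near equilibrium fluctuations for supermarket models with growing choices. {\em Ann. Appl. Probab.} {\bf 32}. arXiv:2006.03621.

\bibitem{Br} Bramson, M. (2011). Stability of join the shortest queue networks. {\em Ann. Appl. Probab.} {\bf 21}.

\bibitem{BLP10} Bramson, M., Lu, Y. and Prabhakar, B. (2010). Randomized load balancing with general service time distributions. {\em Proc. ACM SIGMETRICS}.

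\bibitem{BLP12} Bramson, M., Lu, Y. and Prabhakar, B. (2012). Asymptotic independence of queues under randomized load balancing. {\em Queueing Syst.} {\bf 71}.

\bibitem{BLP13} Bramson, M., Lu, Y. and Prabhakar, B. (2013). Decay of tails at equilibrium for FIFO join the shortest queue networks. {\em Ann. Appl. Probab.} {\bf 23}.

\bibitem{EK} Ethier, S. and Kurtz, T. (1986). {\em Markov Processes: Characterization and Convergence}. Wiley, New York.

\bibitem{FC} Foss, S. and Chernova, N. (1998). On the stability of a partially accessible multi-station queue with state-dependent routing. {\em Queueing Syst.} {\bf 29}.

\bibitem{Gast} Gast, N. (2017). Expected values estimated via mean-field approximation are $1/N$-accurate. {\em Proc. ACM Meas. Anal. Comput. Syst.} {\bf 1}.

\bibitem{Gr00} Graham, C. (2000). Chaoticity on path space for a queueing network with selection of the shortest queue among several. {\em J. Appl. Probab.} {\bf 37}.

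\bibitem{Gr03a} Graham, C. (2003). A functional central limit theorem in equilibrium for a large network in which customers join the shortest of several queues. arXiv:math/0312334.

\bibitem{Gr03b} Graham, C. (2003). Out of equilibrium functional central limit theorems for a large network where customers join the shortest of several queues. arXiv:math/0312335.

\bibitem{Gr05} Graham, C. (2005). Functional central limit theorems for a large network in which customers join the shortest of several queues. {\em Probab. Theory Related Fields} {\bf 131}. arXiv:math/0403538.

\bibitem{LM} Luczak, M. J. and McDiarmid, C. (2007). Asymptotic distributions and chaos for the supermarket model. {\em Electron. J. Probab.} {\bf 12}. arXiv:0712.2091.

\bibitem{LN} Luczak, M. J. and Norris, J. (2005). Strong approximation for the supermarket model. {\em Ann. Appl. Probab.} {\bf 15}. arXiv:math/0405183.

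\bibitem{Mitz} Mitzenmacher, M. (2001). The power of two choices in randomized load balancing. {\em IEEE Trans. Parallel Distrib. Syst.} {\bf 12}.

\bibitem{ST} Shiga, T. and Tanaka, H. (1985). Central limit theorem for a system of Markovian particles with mean field interactions. {\em Z. Wahrsch. Verw. Gebiete} {\bf 69}.

\bibitem{Sz} Sznitman, A.-S. (1991). Topics in propagation of chaos. {\em Lecture Notes in Math.} {\bf 1464}. Springer, Berlin.

\bibitem{Ta} Tanaka, H. (1984). Limit theorems for certain diffusion processes with interaction. In {\em Stochastic Analysis (Katata/Kyoto, 1982)}. North-Holland, Amsterdam.

\bibitem{VH} Van Houdt, B. (2019). Global attraction of ODE-based mean field models with hyperexponential job sizes. {\em Proc. ACM Meas. Anal. Comput. Syst.} {\bf 3}.

\bibitem{VDK} Vvedenskaya, N. D., Dobrushin, R. L. and Karpelevich, F. I. (1996). Queueing system with selection of the shortest of two queues: an asymptotic approach. {\em Probl. Inf. Transm.} {\bf 32}.

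\bibitem{Ying} Ying, L. (2016). On the approximation error of mean-field models. {\em Proc. ACM SIGMETRICS}.

\end{thebibliography}

\end{document}
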